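\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sk}{\operatorname{skill}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Assume}{Assumptions}
\newtheorem{Lem}{Lemma}

\begin{document}

\begin{center}
{\LARGE\bf How Good Must the Classifier Be? Minimax Mixture Proportion Estimation in Two--View and Gaussian Positive--Unlabeled Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\Large\bf Abstract}\end{center}

In positive--unlabeled (PU) learning, the mixture proportion is commonly estimated from the output of a classifier. We determine how good that classifier must be, and show that no other method has a better rate, under each of two identifying assumptions. Both samples have size $n$, and the proportion lies in a fixed compact subinterval of $(0,1)$. First, suppose the features form two views that are independent given the class. Let the observable marginals of each view range over an arbitrary family that is compatible with every proportion in the interval and has densities bounded above and below. The minimax error is then $\min\{1,(nR_1R_2)^{-1/2}\}$, where $R_j$ is the best Brier skill that a classifier trained on view $j$ can guarantee in expectation. Second, suppose the classes are Gaussian with identity covariance, and the mean difference between the samples ranges over an arbitrary set of radius at most $e^{\sqrt n}$. Whenever it is slower than $n^{-1/2}$, the minimax error is $\min\{1,n^{-1/2}\Delta^{-2}\}$, where $\Delta$ is the best separation that a learned linear score can guarantee. Both results hold up to constant factors in the error and the training size. The constants do not depend on the dimension or on the complexity of the family. Explicit rates follow for H\"older densities and for sparse signals among noise features.

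\medskip\noindent
\underline{\bf Short title}: Minimax Mixture Proportion Estimation

\section{Introduction}

Let
\begin{align}\label{eq:model}
&X_1,\ldots,X_n\sim F=\alpha F_0+(1-\alpha)F_1,\\
&X_{L,1},\ldots,X_{L,n}\sim F_1\nonumber
\end{align}
be independent observations. The first line is the unlabeled set $U$ and the second is the positive set $P$. Mixture proportion estimation (MPE) asks for $\alpha$ when neither $F_0$ nor $F_1$ is known.

Lin and Long \cite{LL} train a classifier on $P$ versus $U$ and pass its scores to a one--dimensional estimator from multiple testing \cite{Storey,PS}. They prove consistency when the trained classifier approaches the true one at a polynomial rate, and they name the relaxation of this assumption as a direction for further work. Their protein experiment has more features than observations, most of them noise, and in such problems the assumption is doubtful. This leaves two questions. How good does the classifier have to be? Could a method that does not go through a classifier do better?

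Without further assumptions there is no uniform rate for MPE \cite{BLS}. Upper bounds are known when some region contains only positives and can be found from data \cite{Scott,RST,Garg}. Conditional independence gives another route to identifiability, familiar from co--training \cite{BM} and nonparametric mixtures \cite{HZ}. Hirose, Narahara and Kanamori \cite{HNK} use it for MPE and prove asymptotic normality of a moment estimator built from two fixed scores. They note that more discriminating scores reduce the variance. Asymptotic normality has also been obtained under a block additive density ratio \cite{Block}. For sparse Gaussian mixtures, \cite{VA,AN} study detection, feature selection and classification.

Optimality of classifier--based inference is known for some testing problems: Gerber, Han and Polyanskiy \cite{GHP} prove it for several particular families. Kothari and Livni \cite{KL} turn a test into a learner for any concept class, with a cubic increase in sample size. We know of no earlier result that expresses the minimax error of MPE through classifier performance for arbitrary families.

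We prove two such results. One is nonparametric and assumes two conditionally independent views. Its upper bound also assumes densities bounded above and below. The other assumes Gaussian classes with identity covariance. In each, the user may impose any structure on the nuisance parameter of a view or on the mean difference, such as smoothness, sparsity or low rank. That structure affects the minimax error only through the performance of the best learnable classifier. The performance required is very low. With two equally informative views, the threshold for consistency is a Brier skill of order $n^{-1/2}$. With Gaussian classes it is a separation of order $n^{-1/4}$.

The main difficulty is the lower bound. An estimator may exploit interactions of any order among the observations, and for an arbitrary family there is no explicit least favorable prior to compute with. We show that, for every prior, the information about $\alpha$ in $n$ observations is at most $6n$ times the information in one held--out observation after training on $2n-1$ others. We then bound the latter by the performance of a classifier.

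Section \ref{sec:background} gives the models and the procedure. Section \ref{sec:reduction} treats fixed scores, and Section \ref{sec:main} contains the two minimax theorems. Section \ref{sec:examples} derives explicit rates and Section \ref{sec:conclusion} lists what remains open. Proofs are in Appendix \ref{sec:proofs} and supporting lemmas in Appendix \ref{sec:lemmas}.

\section{Background and Proposed Procedure}\label{sec:background}

\subsection{Identifiability of $\alpha$}

Fix $0<a<b<1$ and assume $\alpha\in[a,b]$. Put $\lambda=(1-\alpha)/\alpha$. Model \eqref{eq:model} alone identifies only the lower bound $\alpha_0=\inf\{t\ge0:F\ge(1-t)F_1\}$. Each of the following assumptions identifies $\alpha$ itself, apart from degenerate cases.

\begin{Assume}[Two views]\label{as:views}
An observation is a pair $X=(X^{(1)},X^{(2)})$, and
\[
F_1=L_1\otimes L_2,\qquad F_0=Q_1\otimes Q_2,\qquad Q_j=\frac{U_j-(1-\alpha)L_j}{\alpha}.
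\]
The laws $L_j,U_j$ have densities $\ell_j,u_j$ with respect to a known probability measure $\mu_j$. The pair $\theta_j=(\ell_j,u_j)$ belongs to a nonempty family $\Theta_j$, all of whose members satisfy $u_j\ge(1-a)\ell_j$. The parameter space is $[a,b]\times\Theta_1\times\Theta_2$.
\end{Assume}

Here $L_j$ and $U_j$ are the laws of view $j$ in $P$ and in $U$. The inequality $u_j\ge(1-a)\ell_j$ makes $Q_j$ a distribution for every $\alpha\in[a,b]$. The views may take values in any measurable spaces. Expanding the products gives
\begin{equation}\label{eq:linear}
F=U_1\otimes U_2+\lambda\,(L_1-U_1)\otimes(L_2-U_2),
\end{equation}
so $\alpha$ is identified when $L_j\ne U_j$ for both $j$.

\begin{Assume}[Gaussian classes]\label{as:gauss}
$F_1=N(\nu,I_p)$ and $F_0=N(\nu+v/\alpha,I_p)$. The parameter $(\alpha,\nu,v)$ ranges over $[a,b]\times\mathbb{R}^p\times\mathcal V$, where $\mathcal V$ is any nonempty subset of $\{v:\|v\|\le e^{\sqrt n}\}$.
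\end{Assume}

Here $v$ is the mean of $F$ minus the mean of $F_1$. If $v\ne0$, then $\alpha=\alpha_0$, the target of \cite{LL}.

In either model, define the minimax error
\[
\varepsilon_n=\inf\big\{\varepsilon:\text{ some estimator has }\Prob(|\widehat\alpha-\alpha|\le\varepsilon)\ge2/3\text{ at every parameter}\big\}.
\]
Estimators may be randomized, and the families may change with $n$. The letters $c,C$ denote positive constants that can differ between occurrences. Unless stated otherwise they depend only on $a$ and $b$. We set $1/0=\infty$.

\subsection{Workflow for $\alpha$ Estimation}

Split each of $P$ and $U$ into three folds of size $n'=\lfloor n/3\rfloor$.
\begin{itemize}
\item \textbf{Step 1}. Train a $P$ versus $U$ classifier repeatedly on randomly perturbed copies of the first fold. With two views, do this for each view.
\item \textbf{Step 2}. Use the second fold to select scores $g_1,g_2$. With two views, $g_j$ is a function of view $j$. With Gaussian classes, $g_1=g_2=\ip{w}{\cdot}$ for a unit vector $w$.
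\item \textbf{Step 3}. On the third fold, let $\widehat\delta_j$ be the mean of $g_j$ over $P$ minus its mean over $U$. Report
\begin{equation}\label{eq:est}
\widehat\alpha=\frac{\widehat\delta_1\widehat\delta_2}{\widehat\delta_1\widehat\delta_2+\widehat{\Cov}_U(g_1,g_2)-\widehat{\Cov}_P(g_1,g_2)},
\end{equation}
truncated to $[0,1]$, and set to $0$ if the denominator vanishes.
\end{itemize}
The perturbations and selection rules are specified in the proofs. Step 3 is a method of moments. With two views it uses the same moment condition as \cite{HNK}.

\section{Dimension Reduction via Classifier}\label{sec:reduction}

For a score $g$ on one view, dropping the index $j$, write
\[
\delta(g)=\int g\,(\ell-u)\,d\mu,\qquad \|g\|^2=\frac12\int g^2(\ell+u)\,d\mu .
\]

\begin{Thm}\label{thm:fixed}
Let $n\ge3$, and let the scores be fixed before the third fold is seen. With probability at least $0.95$,
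\begin{align*}
|\widehat\alpha-\alpha|&\le\frac{C}{\sqrt n}\,\frac{\|g_1\|\,\|g_2\|}{|\delta(g_1)\delta(g_2)|}&&\text{under Assumptions \ref{as:views}, if }\delta(g_1)\delta(g_2)\neq0,\\
|\widehat\alpha-\alpha|&\le\frac{C}{\sqrt n}\big(1+\ip{w}{v}^{-2}\big)&&\text{under Assumptions \ref{as:gauss}.}
\end{align*}
\end{Thm}

Section \ref{prf:fixed} has the proof, which is elementary. The scores need not approximate the true classifier. We next define the best performance that learned scores can have. Neither definition involves $\alpha$.

For one view, let $Y\sim\mathrm{Bernoulli}(1/2)$, and draw $X$ from $L$ if $Y=1$ and from $U$ if $Y=0$. Identify a probabilistic classifier $\widetilde C$ with the score $g=2\widetilde C-1\in[-1,1]$. Its Brier skill is
\[
\sk(g)=1-4\,\E\big(Y-\widetilde C(X)\big)^2=\delta(g)-\|g\|^2 .
\]
The constant classifier $1/2$ has skill $0$. Define
\[
R_j(k)=\sup_{\widehat g}\ \inf_{\theta_j\in\Theta_j}\E\,\sk(\widehat g)\in[0,1],
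\]
where $\widehat g$ is trained on $\lfloor k\rfloor$ draws from each of $L_j$ and $U_j$.

For Gaussian classes, consider randomized rules that observe one draw from $N(v,I_p/\gamma)$ and return $\widehat w$ with $\|\widehat w\|\le1$. Define
\[
\Delta(\gamma)=\sup\Big\{x\ge0:\text{ some rule has }\inf_{v\in\mathcal V}\Prob\big(\ip{\widehat w}{v}\ge x\big)\ge0.9\Big\}.
\]
The precision $\gamma$ plays the role of the training size. Both $R_j$ and $\Delta$ are nondecreasing.

\section{Minimax Estimation of $\alpha$}\label{sec:main}

\subsection{Two Views}

\begin{Thm}\label{thm:views}
Under Assumptions \ref{as:views}, for all families $\Theta_1,\Theta_2$ and all $n$,
\[
\varepsilon_n\ge c\,\min\Big\{1,\ \big[n\,R_1(Cn)\,R_2(Cn)\big]^{-1/2}\Big\}.
\]
If all densities in $\Theta_1$ and $\Theta_2$ take values in $[1/B,B]$, then also
\[
\varepsilon_n\le C\,\min\Big\{1,\ \big[n\,R_1(cn)\,R_2(cn)\big]^{-1/2}\Big\},
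\]
with constants depending only on $a,b,B$. The three--step procedure attains the upper bound.
\end{Thm}

The proof is in Section \ref{prf:views}. Consistency therefore requires $nR_1(Cn)R_2(Cn)\to\infty$, and with bounded densities $nR_1(cn)R_2(cn)\to\infty$ suffices. The two bounds have the same order whenever $R_j(2k)$ is at most a constant times $R_j(k)$. The procedure trains the two classifiers separately, while the lower bound covers every estimator. So co--training or joint likelihood fitting can gain only constant factors in error and sample size.

Bounds on the densities are the usual condition in minimax theory for general families \cite{YB}. We use them only to convert expected skill into skill with high probability.

\subsection{Gaussian Classes}

\begin{Thm}\label{thm:gauss}
Let $r_n(\gamma)=\min\{1,\ n^{-1/2}(1+\Delta(\gamma)^{-2})\}$. Under Assumptions \ref{as:gauss}, for all $p$, $\mathcal V$ and $n$,
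\[
c\,r_n(Cn)\ \le\ \max\{\varepsilon_n,n^{-1/2}\}\ \le\ C\,r_n(cn).
\]
The three--step procedure attains the upper bound.
\end{Thm}

The proof is in Section \ref{prf:gauss}. Here the procedure has exactly the form advocated in \cite{LL}: one classifier followed by one univariate estimator. The scale $n^{-1/4}$ is familiar from univariate mixture detection \cite{LMM}. Theorem \ref{thm:gauss} shows that the same scale governs every dimension and every structure, once the true separation is replaced by the learnable one.

\section{Examples}\label{sec:examples}

\subsection{Smooth Densities}

Let each view lie in $[0,1]^d$ with Lebesgue measure, and let $0<\beta\le1$. Take $\Theta_1=\Theta_2$ to be the pairs with $1/2\le\ell,u\le2$ and $u\ge(1-a)\ell$ whose difference $D=\ell-u$ satisfies
\[
|D(x)-D(y)|\le\|x-y\|^\beta,\qquad \|D\|_{L^2}\ge\rho .
\]

\begin{Cor}\label{cor:holder}
Under Assumptions \ref{as:views} with these families, for $0<\rho\le\rho_0$,
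\[
\varepsilon_n\asymp\min\big\{1,\ n^{-1/2}\rho^{-2}+n^{-3/2}\rho^{-4-d/\beta}\big\}.
\]
The constants and $\rho_0$ depend only on $a,b,\beta,d$.
\end{Cor}

For $\beta<d/2$ the critical separation is $\rho\asymp n^{-3\beta/(8\beta+2d)}$. It lies strictly between the classical testing rate $n^{-2\beta/(4\beta+d)}$ and the estimation rate $n^{-\beta/(2\beta+d)}$. Below the estimation rate, the best guaranteed skill is a vanishing fraction of that of the true classifier.

\subsection{Sparse Signals among Noise Features}

\begin{Cor}\label{cor:sparse}
Under Assumptions \ref{as:gauss}, let $\mathcal V$ be the unit vectors with at most $s$ nonzero coordinates, $1\le s\le p$. Put
\[
n_*=\min\{s,p^{2/3}\}\,\log\big(e+p/s^{3/2}\big).
\]
Then $\varepsilon_n\ge c$ for $n\le cn_*$, and $\varepsilon_n\le C\sqrt{n_*/n}$ for all $n$.
\end{Cor}

For comparison, detecting such a mean takes order $\min\{s,\sqrt p\}\log(e+p/s^2)$ observations \cite{CCT}, and estimating it takes order $s\log(ep/s)$. If $p^{2/3}\ll n\le s\ll p$, the proof shows that $\Delta(Cn)\to0$, although $\alpha$ is estimated consistently. The optimal rule screens features marginally, as in the protein experiment of \cite{LL}. For $s\le p^{2/3}$ its threshold lets through up to order $s^{3/2}$ features, so most of those retained may be noise.

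\section{Conclusion}\label{sec:conclusion}

In the two models studied here, the minimax error of MPE is determined by a classification problem, and reduction through classifiers is optimal up to constants in error and sample size. The classifiers may be far from consistent.

The upper bounds use a learner that is nearly optimal for the given family, and we make no claim about running time. We have not treated unknown Gaussian covariance, samples of very different sizes, or $\alpha_0$ without an identifying assumption. For two views with unbounded densities, only the lower bound is proved.

\begin{thebibliography}{99}\small
\bibitem{AN} E. Azar and B. Nadler. Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data. arXiv:2409.03335, 2024.
\bibitem{BLS} G. Blanchard, G. Lee and C. Scott. Semi-supervised novelty detection. \emph{J. Mach. Learn. Res.} 11, 2010.
\bibitem{BM} A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. \emph{COLT}, 1998.
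\bibitem{Borell} C. Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180, 1982.
\bibitem{CCT} O. Collier, L. Comminges and A. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45, 2017.
\bibitem{Fan} K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci.} 39, 1953.
\bibitem{Garg} S. Garg, Y. Wu, A. Smola, S. Balakrishnan and Z. Lipton. Mixture proportion estimation and PU learning: a modern approach. \emph{NeurIPS}, 2021.
\bibitem{GHP} P. R. Gerber, Y. Han and Y. Polyanskiy. Minimax optimal testing by classification. arXiv:2306.11085, 2023.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem{HZ} P. Hall and X.-H. Zhou. Nonparametric estimation of component distributions in a multivariate mixture. \emph{Ann. Statist.} 31, 2003.
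\bibitem{HNK} Y. Hirose, A. Narahara and T. Kanamori. Mixture proportion estimation and weakly-supervised kernel test for conditional independence. arXiv:2604.07191, 2026.
\bibitem{Block} Identifiable learning from positive and unlabeled data via a block additive density ratio model. arXiv:2612.47769.
\bibitem{Imp} R. Impagliazzo. Hard-core distributions for somewhat hard problems. \emph{FOCS}, 1995.
\bibitem{KL} P. Kothari and R. Livni. Agnostic learning by refuting. arXiv:1709.03871, 2017.
\bibitem{LMM} B. Laurent, C. Marteau and C. Maugis-Rabusseau. Non-asymptotic detection of two-component mixtures with unknown means. arXiv:1304.6924, 2013.
\bibitem{LL} Z. Lin and J. P. Long. A flexible procedure for mixture proportion estimation in positive--unlabeled learning. arXiv:1801.09834, 2018.
\bibitem{MP} A. Makur and Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. \emph{IEEE Trans. Inform. Theory} 64, 2018.
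\bibitem{Mon} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19, 2008.
\bibitem{MOS} E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. \emph{Geom. Funct. Anal.} 23, 2013.
\bibitem{PS} R. Patra and B. Sen. Estimation of a two-component mixture model with applications to multiple testing. \emph{J. R. Stat. Soc. B} 78, 2016.
\bibitem{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem{RST} H. Ramaswamy, C. Scott and A. Tewari. Mixture proportion estimation via kernel embeddings of distributions. \emph{ICML}, 2016.
\bibitem{Scott} C. Scott. A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. \emph{AISTATS}, 2015.
\bibitem{Storey} J. Storey. A direct approach to false discovery rates. \emph{J. R. Stat. Soc. B} 64, 2002.
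\bibitem{VA} N. Verzelen and E. Arias-Castro. Detection and feature selection in sparse mixture models. \emph{Ann. Statist.} 45, 2017.
\bibitem{YB} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1999.
\end{thebibliography}

\clearpage
\begin{center}{\LARGE\bf Technical Notes}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proof of Theorems}\label{sec:proofs}

The upper bounds are trivial for bounded $n$, so in proving them we take $n$ large. For the lower bounds, we put one prior on the nuisance parameter and let $\Prob_\alpha$ be the resulting law of the data. Then
\begin{equation}\label{eq:lecam}
\TV(\Prob_\alpha,\Prob_{\alpha'})<1/3\quad\Longrightarrow\quad\varepsilon_n\ge|\alpha-\alpha'|/2,
\end{equation}
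since a smaller error would give disjoint events with probability at least $2/3$ under the respective laws. We write $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$, and use $H^2\le\mathrm{KL}$ and $\int(f-f')^2/(f+f')\le2H^2$.

\subsection{Proof of Theorem \ref{thm:fixed}}\label{prf:fixed}

Let $\delta_j$ be the mean of $g_j$ under $F_1$ minus its mean under $F$. In both models the two classes give $(g_1,g_2)$ the same covariance, so
\[
\Cov_F(g_1,g_2)-\Cov_{F_1}(g_1,g_2)=\lambda\delta_1\delta_2 .
\]
The estimator is unchanged by shifting or rescaling the scores. With two views, normalize $\|g_j\|=1$. Both $F$ and $F_1$ are at most $C(L_1+U_1)\otimes(L_2+U_2)$. With Gaussian classes, use the score $\ip{w}{x-\nu}/(1+|\ip wv|)$.

In either case $g_1$, $g_2$ and $g_1g_2$ now have second moments at most $C$ under $F$ and $F_1$. By Chebyshev's inequality, with probability $0.95$ the numerator and denominator of \eqref{eq:est} are within $C/\sqrt n$ of $\delta_1\delta_2$ and $\delta_1\delta_2/\alpha$. This gives $|\widehat\alpha-\alpha|\le C/(\sqrt n|\delta_1\delta_2|)$ when $\sqrt n|\delta_1\delta_2|$ exceeds a large constant. Otherwise the same bound holds by truncation. \qed

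\subsection{Proof of Theorem \ref{thm:views}}\label{prf:views}

Consider one view with a finitely supported prior on $\theta=(\ell,u)$, and training data $\mathcal T$. A bar denotes a posterior mean given $\mathcal T$. Let $(X,Y)$ be the test pair in the definition of skill, independent of $\mathcal T$ given $\theta$. Expected skill is maximized by $\E[2Y-1\mid X,\mathcal T]$, and the maximum is
\begin{equation}\label{eq:bayes}
\Psi(\mathcal T)=\E\big(\E[2Y-1\mid X,\mathcal T]\big)^2=\frac12\,\E\int\frac{(\bar\ell-\bar u)^2}{\bar\ell+\bar u}\,d\mu .
\end{equation}
It increases when data are added. We also use the following identity. If one observation $O$ has density $f_\theta$, then for any prior and any function $T(\theta)$,
\begin{equation}\label{eq:gain}
\Var\E[T\mid O]=\int\frac{\Cov(T,f_\theta(x))^2}{\E f_\theta(x)}\,d\mu(x).
\end{equation}

\noindent\underline{\textbf{Lower bound.}}
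Take $\alpha,\alpha'\in[(a+b)/2,b]$. For every proportion $\alpha''$ in this interval, the density of $Q_j$ satisfies
\begin{equation}\label{eq:q}
q_j\ge\frac{\alpha''-a}{\alpha''(1-a)}\,u_j\ge c\,(\ell_j+u_j).
\end{equation}
Give $\theta_1,\theta_2$ independent finitely supported priors, to be chosen below. Apply Lemma \ref{lem:info} with $W$ the positive sample and $f_{(0)},f_{(1)}$ the densities of $F$ at $\alpha,\alpha'$. By \eqref{eq:linear}, $f_{(t)}$ is the density of $F$ at an intermediate proportion $\alpha_t$. Therefore
\[
f_{(1)}-f_{(0)}=(\lambda'-\lambda)(\ell_1-u_1)\otimes(\ell_2-u_2),\qquad f_{(t)}\ge c\,(\ell_1+u_1)\otimes(\ell_2+u_2).
\]

Let $\mathcal T_j$ consist of $3n$ draws from $L_j$ and $2n$ draws from $Q_j$, the latter at proportion $\alpha_t$. By tossing $\alpha_t$--coins and pairing unused draws, we can generate $W,X_2,\ldots,X_{2n}$ from $(\mathcal T_1,\mathcal T_2)$. The pairs $(\theta_1,\mathcal T_1)$ and $(\theta_2,\mathcal T_2)$ are independent, so the posterior factorizes. Thus \eqref{eq:heldout} and \eqref{eq:bayes} give
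\begin{equation}\label{eq:Iviews}
I_{2n}(t)\le C(\alpha-\alpha')^2\,\Psi(\mathcal T_1)\Psi(\mathcal T_2).
\end{equation}

The data $\mathcal T_j$ contain labeled negatives, which the learners defining $R_j$ do not have. We now remove them. Let $O\sim Q_j$ and $O'\sim L_j\otimes U_j$. The density $q_j$ is a linear combination of $\ell_j$ and $u_j$ with coefficients at most $1/a$ in size. By \eqref{eq:gain} and \eqref{eq:q}, for every prior and every $T$,
\[
\Var\E[T\mid O]\le C\int\Big\{\frac{\Cov(T,\ell_j)^2}{\E\ell_j}+\frac{\Cov(T,u_j)^2}{\E u_j}\Big\}d\mu_j\le2C\,\Var\E[T\mid O'].
\]
By Lemma \ref{lem:compare}, $\Psi(\mathcal T_j)$ is at most twice the Bayes skill from $C_1n$ draws of each of $L_j$ and $U_j$. The integer $C_1$ depends only on $a,b$, and not on $t$ or the prior.

Given $\eta>0$, Lemma \ref{lem:minimax} supplies a prior for which this last Bayes skill is at most $R_j(C_1n)+\eta$. Use these priors. Lemma \ref{lem:info} and \eqref{eq:Iviews} give
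\[
\TV(\Prob_\alpha,\Prob_{\alpha'})\le C|\alpha-\alpha'|\sqrt{n\,(R_1(C_1n)+\eta)(R_2(C_1n)+\eta)} .
\]
Choose the largest $|\alpha-\alpha'|\le(b-a)/2$ for which the right side is at most $1/4$. Apply \eqref{eq:lecam} and let $\eta\to0$.

\medskip\noindent\underline{\textbf{Upper bound.}}
Put $A=2(1+B)$ and $k=\lfloor n'/A\rfloor$. We may assume that $nR_1(k)R_2(k)$ exceeds a large constant. Since $R_j\le1$, so does each $nR_j(k)$. Fix a view and write $R=R_j(k)$.

\emph{Step 1.} Perturb the first fold by replacing each observation, independently with probability $1/2$, by a draw from $\mu$. A density $f\in\{\ell,u\}$ becomes $(f+1)/2\le(1+B)f/2$. By \eqref{eq:gain}, a clean observation explains at most $A$ times as much variance as a perturbed one.

Apply Lemma \ref{lem:compare} once to each sample. Under every finitely supported prior, the perturbed fold has Bayes skill at least $R/4$. By Lemma \ref{lem:minimax}, one learner on perturbed data has expected skill at least $R/4$ at every $\theta$.

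Run this learner on independent perturbations of the first fold, obtaining $g^{(1)},g^{(2)},\ldots$. For each observation, the perturbation kernel dominates $\mu/2$, which dominates $1/(2B)$ times the perturbed law. Lemmas \ref{lem:reverse} and \ref{lem:amplify} therefore show that, with probability $0.99$,
\begin{equation}\label{eq:goodrun}
\sk(g^{(i)})\ge cR\log(i+1)\quad\text{for some }i.
\end{equation}

\emph{Step 2.} Put $e_i=g^{(i)}/2$. Let $\widehat S_i$ be the average, over the $n'$ pairs $(X_L,X)$ of the second fold, of
\[
e_i(X_L)-e_i(X)-\tfrac12\{e_i(X_L)^2+e_i(X)^2\}.
\]
These terms are bounded, with mean $\sk(e_i)$ and variance at most $C\|e_i\|^2$. Let $\pi_i=C_2\log(i+1)/n$ for a large absolute constant $C_2$. Bernstein's inequality and a union bound give, with probability $0.99$,
\[
|\widehat S_i-\sk(e_i)|\le\tfrac12\|e_i\|^2+\pi_i\quad\text{for all }i.
\]
Select the score $e=e_i$ that maximizes $\widehat S_i-\pi_i$. A maximizer exists because $\widehat S_i$ is bounded and $\pi_i\to\infty$. With $i$ as in \eqref{eq:goodrun},
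\[
\delta(e)-\tfrac12\|e\|^2\ \ge\ \widehat S_i-\pi_i\ \ge\ \tfrac12\delta(g^{(i)})-\tfrac38\|g^{(i)}\|^2-2\pi_i\ \ge\ \tfrac12\sk(g^{(i)})-2\pi_i\ \ge\ cR.
\]
The last step uses that $nR$ is large. The left side is at most $\delta(e)^2/(2\|e\|^2)$, so $\delta(e)^2/\|e\|^2\ge cR$.

\emph{Step 3.} This holds for both views with probability at least $0.96$. Theorem \ref{thm:fixed} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}\label{prf:gauss}

\noindent\underline{\textbf{Lower bound.}}
Set $\nu=0$, so the positive sample is pure noise. Let $Y_\gamma=\gamma v+\mathbb B_\gamma$, where $\mathbb B$ is standard Brownian motion in $\mathbb R^p$. Observing this path up to time $\gamma$ is equivalent to observing $N(v,I_p/\gamma)$. For a prior on $v$, write $\bar v_\gamma=\E[v\mid Y_\gamma]$. Put
\[
\gamma_1=3n/a^2,\qquad M=C_3\big(\Delta(8\gamma_1)+n^{-1/2}\big).
\]

\emph{Part 1: for $C_3$ large, some finitely supported prior on $\mathcal V$ has $\E\|\bar v_{\gamma_1}\|^4\le M^4$.}
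The argument follows the minimax proof of the hard--core lemma \cite{Imp}. Suppose there is no such prior. For every finitely supported prior, the rule $w=\bar v_{\gamma_1}/\|\bar v_{\gamma_1}\|$ (with $w=0$ if $\bar v_{\gamma_1}=0$) then has $\E\ip wv_+^4>M^4$, by Jensen's inequality.

Take a finite net in the bounded set $\mathcal V$. The payoff vectors $(\E_v\ip wv_+^4)_v$ of randomized rules on the net form a convex set. By the finite--dimensional minimax theorem, one rule has payoff at least $M^4/2$ on the whole net. The payoff is Lipschitz in $v$, uniformly over rules. With a fine enough net, this rule has $\E_v\ip wv_+^4\ge(M/2)^4$ for all $v\in\mathcal V$.

Now take an observation of precision $8\gamma_1$. Adding and subtracting independent noise splits it into independent observations $V,V'$ of precision $4\gamma_1$. Apply the rule to $V+Z_i$, with independent $Z_i\sim N(0,3I_p/(4\gamma_1))$, to obtain $w_1,w_2,\ldots$. Each $V+Z_i$ has precision $\gamma_1$, and its noise has correlation $1/2$ with that of $V$. By Lemmas \ref{lem:reverse} and \ref{lem:amplify}, with probability $0.99$ some $i$ has $\ip{w_i}v\ge cM\log(i+1)$.

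With probability $0.99$ we also have $|\ip{w_i}{V'-v}|\le\pi_i:=C\log(i+1)/\sqrt n$ for all $i$. The maximizer $\widehat w$ of $\ip{w_i}{V'}-\pi_i$ then satisfies
\[
\ip{\widehat w}v\ge\sup_i\{\ip{w_i}v-2\pi_i\}\ge cM
\]
for $C_3$ large, where $c$ does not depend on $C_3$. Hence $\Delta(8\gamma_1)\ge cM$. This is a contradiction once $cC_3>1$.

\emph{Part 2: a held--out observation is nearly one--dimensional.}
Use the prior of Part 1, and let $\Gamma(\gamma)=\E\|\bar v_\gamma\|^2$. Since $\bar v_\gamma$ is a martingale, $\Gamma$ is nondecreasing, and for $\gamma\le\gamma_1$ we have $\Gamma(\gamma)\le M^2$ and $\E\|\bar v_\gamma\|^4\le M^4$. Among the values $\gamma=(2n+i)/a^2$, $0\le i<n$, choose one with
\[
\Gamma(\gamma+a^{-2})-\Gamma(\gamma)\le M^2/n .
\]
Let $\mathcal T$ be the path up to this $\gamma$. Its increments over intervals of length $a^{-2}$ provide $2n$ independent $N(v,a^2I_p)$ vectors. Each can be turned into a draw from $N(\xi v,I_p)$, for any $0\le\xi\le1/a$, by scaling and adding noise.

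Apply Lemma \ref{lem:info} with $f_{(0)},f_{(1)}$ the densities of $F$ at $\alpha,\alpha'$. Each $f_{(t)}$ is a mixture of laws $N(\xi v,I_p)$ whose weights do not depend on $v$. So $\mathcal T$ generates $X_2,\ldots,X_{2n}$, and
\begin{equation}\label{eq:Igauss}
I_{2n}(t)\le\frac{2}{\min(t,1-t)}\,\E H^2(\bar f_{(0)},\bar f_{(1)}).
\end{equation}

Let $m_\xi$ be the conditional law of $\xi v+Z$ given $\mathcal T$, where $Z\sim N(0,I_p)$ is independent. For a centered, bounded random vector $\zeta$, the I--MMSE formula \cite{GSV} can be written as
\[
\mathrm{KL}\big(\mathrm{law}(\xi\zeta+Z)\,\|\,N(0,I_p)\big)=\frac12\int_0^{\xi^2}\E\big\|\E[\zeta\mid\sqrt x\,\zeta+Z]\big\|^2dx .
\]
Apply it conditionally on $\mathcal T$ with $\zeta=v-\bar v_\gamma$. For $0\le\xi\le1/a$,
\begin{equation}\label{eq:oned}
\E\,\mathrm{KL}\big(m_\xi\,\|\,N(\xi\bar v_\gamma,I_p)\big)=\frac12\int_0^{\xi^2}\{\Gamma(\gamma+x)-\Gamma(\gamma)\}\,dx\le\frac{M^2}{2a^2n}.
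\end{equation}
Put $G_\alpha=(1-\alpha)N(0,I_p)+\alpha N(\bar v_\gamma/\alpha,I_p)$. By \eqref{eq:oned} and convexity, $\E H^2(\bar f_{(0)},G_\alpha)$ and $\E H^2(\bar f_{(1)},G_{\alpha'})$ are at most $CM^2/n$.

\emph{Part 3: the one--dimensional comparison.}
Let $x=\|\bar v_\gamma\|$. The laws $G_\alpha,G_{\alpha'}$ differ only along $\bar v_\gamma$ and have the same mean. If $x\le1$, use $G_\alpha\ge(1-b)N(0,I_p)$ and the Hermite expansion to get
\[
H^2(G_\alpha,G_{\alpha'})\le\frac1{1-b}\sum_{k\ge2}\big(\alpha^{1-k}-\alpha'^{\,1-k}\big)^2\frac{x^{2k}}{k!}\le C(\alpha-\alpha')^2x^4 .
\]
If $x>1$, revealing the component label bounds the KL divergence by $C(\alpha-\alpha')^2(1+x^2)$, so the same inequality holds.

The triangle inequality for $H$ now gives
\[
\E H^2(\bar f_{(0)},\bar f_{(1)})\le C\{(\alpha-\alpha')^2M^4+M^2/n\}.
\]
Since $\min(t,1-t)^{-1/2}$ is integrable, \eqref{eq:Igauss} and Lemma \ref{lem:info} yield
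\[
\TV(\Prob_\alpha,\Prob_{\alpha'})\le C\big(\sqrt n\,|\alpha-\alpha'|M^2+M\big).
\]
If $M$ is below a small constant, \eqref{eq:lecam} gives $\varepsilon_n\ge c\min\{1,n^{-1/2}M^{-2}\}\ge c\,r_n(8\gamma_1)$. Otherwise $\Delta(8\gamma_1)\ge c$ or $n\le C$, and in both cases $n^{-1/2}\ge c\,r_n(8\gamma_1)$.

\medskip\noindent\underline{\textbf{Upper bound.}}
Put $\gamma=n'/8$ and $\Delta=\Delta(\gamma)$. We may assume that $n^{1/4}\Delta$ exceeds a large constant. Fix a rule that attains separation $\Delta/2$ with probability $0.9$.

Given the class labels, the mean of $U$ minus the mean of $P$ in the first fold is $V\sim N(\tau v,2I_p/n')$. Here $\tau$ is the realized fraction of negatives divided by $\alpha$. Define $V',\tau'$ in the same way from the second fold. With probability $0.99$, both $\tau$ and $\tau'$ lie in $[1/2,2]$.

For each $t$ in a grid of spacing $e^{-\sqrt n}/n$ on $[1/2,2]$, add noise to $V/t$ so that its covariance is $I_p/\gamma$, and apply the rule to get $w_t$. At the grid point nearest $\tau$, the input is within total variation $\sqrt\gamma\,\|v\|\,|\tau/t-1|\le0.01$ of $N(v,I_p/\gamma)$. So with conditional probability $0.89$, some $t$ has $\ip{w_t}v\ge\Delta/2$.

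The grid has at most $e^{C\sqrt n}$ points. Hence, with probability $0.99$, $|\ip{w_t}{V'-\tau'v}|\le Cn^{-1/4}$ for all $t$. The maximizer $w$ of $\ip{w_t}{V'}$ then has $\ip wv\ge\Delta/2-Cn^{-1/4}\ge\Delta/4$. Normalizing $w$ only increases this. Theorem \ref{thm:fixed} gives the bound with total probability above $2/3$. \qed

\subsection{Proof of Corollary \ref{cor:holder}}

By Theorem \ref{thm:views} it suffices to show, for integers $k\ge1$, that
\[
R_j(k)\asymp\min\{\rho^2,k\rho^{4+d/\beta}\}.
\]

Divide the cube into $K\asymp\rho^{-d/\beta}$ equal cells of diameter at most $(\rho/2)^{1/\beta}$. The cellwise average $D_K$ of $D$ has $\|D_K\|_{L^2}\ge\rho/2$. Let $\widehat\ell,\widehat u$ be the histograms, and put $\widehat g=t(\widehat\ell-\widehat u)$ with $t=\min\{1/4,k\rho^2/(64K)\}$. Then
\[
\E\,\sk(\widehat g)\ge t\|D_K\|_{L^2}^2-2t^2\big(\|D_K\|_{L^2}^2+2K/k\big)\ge t\rho^2/16 .
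\]
Truncating $\widehat g$ to $[-1,1]$ cannot reduce its skill.

For the reverse inequality, fix a Lipschitz function on $[0,1]^d$ with mean zero and unit $L^2$ norm that vanishes on the boundary. Divide the cube into cells of side $h\asymp\rho^{1/\beta}$, and let $\psi_i$ be the copy of this function on cell $i$, with unchanged height. Take $\ell=1$ and $u=1+\rho\sum_i\epsilon_i\psi_i$, with independent uniform signs $\epsilon_i$. These pairs belong to $\Theta_j$ when $h/\rho^{1/\beta}$ is large enough and $\rho_0$ is small enough.

Flipping one sign changes the law of the training sample by at most $Ck\rho^2h^d$ in $H^2$. Conditioning on the other signs therefore gives $\E(\E[\epsilon_i\mid\mathcal T])^2\le\min\{1,Ck\rho^2h^d\}$. By \eqref{eq:bayes}, $R_j(k)\le\Psi(\mathcal T)\le C\rho^2\min\{1,k\rho^2h^d\}$. \qed

\subsection{Proof of Corollary \ref{cor:sparse}}

Let $s_0=\min\{s,\lfloor p^{2/3}\rfloor\}$ and $\Lambda=\log(e+p/s_0^{3/2})$, so that $n_*\asymp s_0\Lambda$.

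\noindent\underline{\textbf{Upper bound.}}
Let $\gamma=As_0\Lambda$ with $A$ at least a large constant. Split the observation into independent $z,z'\sim N(\sqrt{\gamma/2}\,v,I_p)$. If $s>s_0$, let $S$ contain all $p\le Cs_0^{3/2}$ coordinates. If $s=s_0$, let $S=\{j:|z_j|\ge\sqrt{2\Lambda}\}$. In that case
\[
\E|S|\le s+2pe^{-\Lambda}\le3s^{3/2},\qquad \E\sum_{j\notin S}v_j^2\le Cs\Lambda/\gamma=C/A,
\]
because $x^2\,\Prob(|N(x,1)|<\sqrt{2\Lambda})\le C\Lambda$ for all $x$.

In both cases, with probability $0.95$, $|S|\le Cs_0^{3/2}$ and $\|v_S\|^2\ge1/2$. Given this, with probability $0.95$, $\ip{z'_S}v\ge c\sqrt\gamma$ and $\|z'_S\|^2\le C(\gamma+s_0^{3/2})$. The rule $w=z'_S/\|z'_S\|$ thus shows that
\[
\Delta(\gamma)^2\ge c\min\{1,\gamma s_0^{-3/2}\},\qquad\text{so}\qquad\sqrt\gamma\,\Delta(\gamma)^2\ge c\sqrt A.
\]
Theorem \ref{thm:gauss} gives $\varepsilon_n\le C\sqrt{n_*/n}$. For bounded $n/n_*$ this inequality is trivial.

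\noindent\underline{\textbf{Lower bound.}}
Form $s_0$ disjoint blocks of $q=\lfloor p/s_0\rfloor$ coordinates. Independently in each block, place $\pm s_0^{-1/2}$ at a uniform position with a uniform sign. Observe $z\sim N(\sqrt\gamma\,v,I_p)$ and put $\tau^2=\gamma/s_0$. The posterior probability that coordinate $j$ is active is
\[
\pi_j=\frac{\cosh(\tau z_j)}{\sum_{i\text{ in the block of }j}\cosh(\tau z_i)}\le\frac{\cosh(\tau z_j)}q .
\]
The expectation of $\sum\pi_j^2$ over one block equals the expectation of $\pi_j$ at the active coordinate. It is therefore at most $\kappa:=e^{3\tau^2/2}/q$.

The posterior mean has squared norm at most $\sum_j\pi_j^2/s_0$. The posterior covariance is at most $\operatorname{diag}(\pi_j/s_0)$, whose norm is at most $(\sum_j\pi_j^2)^{1/2}/s_0$. So every rule has $\E\ip wv^2\le\kappa+\sqrt{\kappa/s_0}$, and
\begin{equation}\label{eq:sparse}
0.9\,\Delta(\gamma)^2\le\kappa+\sqrt{\kappa/s_0}.
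\end{equation}
If $\gamma\le s_0\Lambda/3$, then $\kappa\le Cs_0^{-1/2}e^{-\Lambda/2}$ and so $\sqrt\gamma\,\Delta(\gamma)^2\le C$. Theorem \ref{thm:gauss} gives $\max\{\varepsilon_n,n^{-1/2}\}\ge c$ at $n=\lfloor cn_*\rfloor$. For $n_*$ large this means $\varepsilon_n\ge c$, and smaller $n$ follow by monotonicity. For bounded $n_*$ the claim is vacuous after reducing $c$.

Finally, \eqref{eq:sparse} also holds with $s$ in place of $s_0$. This gives $\Delta(Cn)\to0$ when $n\le s=o(p)$. \qed

\section{Lemmas}\label{sec:lemmas}

The first lemma drives both lower bounds. Choosing a sample size at which one more observation has little effect is the idea behind pinning and correlation rounding \cite{Mon,RT}. Here it is applied to the score function.

\begin{Lem}[Held--out information]\label{lem:info}
Let $\theta$ have a finitely supported prior, and let $f_{(0)},f_{(1)}$ be densities depending on $\theta$. Given $\theta$, let $W,X_1,X_2,\ldots$ be independent, with $X_i\sim f_{(t)}=(1-t)f_{(0)}+tf_{(1)}$ and the law of $W$ free of $t$. Let $\mathbb Q_t$ be the marginal law of $(W,X_1,\ldots,X_n)$. For $0<t<1$ put
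\[
\sigma_i=\frac{f_{(1)}-f_{(0)}}{f_{(t)}}(X_i),\qquad I_k(t)=\E\big(\E[\sigma_1\mid W,X_1,\ldots,X_k]\big)^2 .
\]
Then the Fisher information of $\mathbb Q_t$ is at most $6nI_{2n}(t)$, and
\[
\TV(\mathbb Q_0,\mathbb Q_1)\le\frac12\int_0^1\sqrt{6nI_{2n}(t)}\,dt .
\]
Suppose further that $\mathcal T$ is independent of $X_1$ given $\theta$, and that $W,X_2,\ldots,X_{2n}$ can be generated from $\mathcal T$ without knowing $\theta$. With bars denoting posterior means given $\mathcal T$,
\begin{equation}\label{eq:heldout}
I_{2n}(t)\le\E\int\frac{(\bar f_{(1)}-\bar f_{(0)})^2}{\bar f_{(t)}} .
\end{equation}
\end{Lem}

\begin{proof}
Fix $t$. Each $\sigma_i$ is bounded, and has mean zero given $\theta$ and the other observations. With $k$ observations, the score of the marginal law is $\sum_{i\le k}h_i$, where $h_i=\E[\sigma_i\mid W,X_1,\ldots,X_k]$. By exchangeability its second moment is
\[
J_k=kI_k+k(k-1)\E h_1h_2 .
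\]
Both $J_k$ and $I_k$ are second moments of martingales in $k$, so they are nondecreasing.

Let $\tilde h_1$ be defined as $h_1$ with $X_2$ omitted from the conditioning, and $\tilde h_2$ as $h_2$ with $X_1$ omitted. Then $\E\tilde h_1h_2=\E\tilde h_1\sigma_2=0$, and likewise $\E h_1\tilde h_2=0$. Given $\theta,W,X_3,\ldots,X_k$, the variables $\tilde h_1,\tilde h_2$ are independent and identically distributed, so $\E\tilde h_1\tilde h_2\ge0$. Therefore
\[
\E h_1h_2=\E(h_1-\tilde h_1)(h_2-\tilde h_2)-\E\tilde h_1\tilde h_2\le\E(h_1-\tilde h_1)^2=I_k-I_{k-1}.
\]
Some $k\in\{n+1,\ldots,2n\}$ has $I_k-I_{k-1}\le I_{2n}/n$. For this $k$,
\[
J_n\le J_k\le2nI_{2n}+4nI_{2n}.
\]
The $t$--derivative of the density of $\mathbb Q_t$ has $L^1$ norm at most $\sqrt{J_n}$. Integrating over $t$ gives the total variation bound.

Finally, Jensen's inequality gives $I_{2n}\le\E(\E[\sigma_1\mid\mathcal T,X_1])^2$. By Bayes' rule, $\E[\sigma_1\mid\mathcal T,X_1]$ is $(\bar f_{(1)}-\bar f_{(0)})/\bar f_{(t)}$ evaluated at $X_1$, and $X_1$ has conditional density $\bar f_{(t)}$. This proves \eqref{eq:heldout}.
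\end{proof}

The next lemma is the usual tensorization argument for ``less noisy'' channels; see \cite{MP}.

\begin{Lem}[Exchanging training data]\label{lem:compare}
Let $O,O'$ be two kinds of observation and let $A\ge1$. Suppose that $\Var\E[T\mid O]\le A\Var\E[T\mid O']$ for every finitely supported prior and every function $T(\theta)$. Let $\mathcal S$ be further data, with all data independent given $\theta$. Then
\[
\Psi(\mathcal S,\ k\text{ copies of }O)\le2\,\Psi(\mathcal S,\ \lceil Ak\rceil\text{ copies of }O').
\]
\end{Lem}

\begin{proof}
Let $O^\circ$ reveal $O$ with probability $1/A$ and show nothing otherwise. Then $\Var\E[T\mid O^\circ]\le\Var\E[T\mid O']$ for every prior.

Start with $\lceil Ak\rceil$ copies of $O^\circ$ and replace them by copies of $O'$ one at a time. At each step, condition on the test point $X$ and all other data. Apply the last inequality to the resulting posterior, with $T=\E[2Y-1\mid\theta,X]$. This shows that no replacement decreases $\Psi$.

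The number of revealed observations among the copies of $O^\circ$ is binomial with mean at least $k$. It is therefore at least $k$ with probability at least $1/2$, independently of everything else. So the initial value of $\Psi$ is at least half the left side.
\end{proof}

\begin{Lem}[Least favorable priors]\label{lem:minimax}
Suppose the training data of one view consist of $N$ independent observations with densities with respect to $\mu$. Then
\[
\max_{\widehat g}\ \inf_{\theta\in\Theta}\E\,\sk(\widehat g)=\inf\Psi(\mathcal T),
\]
where the infimum on the right is over finitely supported priors on $\Theta$.
\end{Lem}

\begin{proof}
Skill is concave in $g$, so randomization does not help. A learner is then an element of the unit ball of $L^\infty(\mu^{\otimes(N+1)})$, which is convex and weak$^*$ compact. Expected skill is concave in the learner and affine in the prior. It is weak$^*$ upper semicontinuous, because the identity $-g^2=\inf_h(h^2-2gh)$ expresses it as an infimum of weak$^*$ continuous affine maps. Under these conditions, Fan's minimax theorem \cite{Fan} allows the maximum over learners and the infimum over priors to be exchanged. Equation \eqref{eq:bayes} gives the maximum for each prior.
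\end{proof}

The next lemma is reverse hypercontractivity. Case (ii) is due to Borell \cite{Borell}. Case (i) is a form of a result of Mossel, Oleszkiewicz and Sen \cite{MOS}, and we include a proof.

\begin{Lem}\label{lem:reverse}
Let $Z'$ be obtained from $Z$ in one of the following ways.
\begin{itemize}
\item[(i)] The coordinates of $Z$ are independent and pass independently through kernels $K_i$. For some $0<\eta\le1/2$ and all $i,x$, we have $K_i(x,\cdot)\ge\eta\,\mathrm{law}(Z_i')$. Put $\omega=\eta/4$.
\item[(ii)] $Z,Z'$ are standard Gaussian vectors, jointly Gaussian with cross--covariance $I/2$. Put $\omega=1/2$.
\end{itemize}
Then every $[0,1]$--valued function $\phi$ with $\E\phi(Z')>0$ satisfies
\[
\E\big(\E[\phi(Z')\mid Z]\big)^{-\omega}\le1/\E\phi(Z').
\]
\end{Lem}

\begin{proof}
Write $\|g\|_r=(\E g^r)^{1/r}$ and $K\phi=\E[\phi(Z')\mid Z]$. Since $\phi^\omega\ge\phi$, it suffices to show $\|K\phi\|_{-\omega}\ge\|\phi\|_\omega$. Borell's inequality states that, at correlation $\varrho$, $\|K\phi\|_{r'}\ge\|\phi\|_r$ whenever $r'<r<1$ and $\varrho^2\le(1-r)/(1-r')$. This gives (ii).

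For (i), first take one coordinate and $g\ge0$ with $\E g(Z')=1$. Write $K=\eta\,\mathrm{law}(Z')+(1-\eta)K'$. The kernel $K'$ also maps the law of $Z$ to that of $Z'$. Jensen's inequality gives
\[
\E(Kg)^{-\omega}\le\E\{\eta+(1-\eta)g\}^{-\omega}.
\]
The weighted AM--GM inequality, with weights $(2-\omega)/(2+\omega)$ and $2\omega/(2+\omega)$, shows that for $x>0$,
\[
\{\eta+(1-\eta)x\}^{2+\omega}\ge\{(1-\eta)x\}^{2-\omega}(\eta/\omega)^{2\omega}\ge\frac{1+\omega}{1-\omega}(1-\eta)^2x^{2-\omega}.
\]
This says that $x\mapsto\{\eta+(1-\eta)x\}^{-\omega}+x^\omega$ has nonpositive second derivative. Its value at $1$ is $2$. Hence $\E(Kg)^{-\omega}+\E g^\omega\le2$, and the product of the two terms is at most $1$. This is the claim for one coordinate.

For several coordinates, apply the claim to the first and then use
\[
\big\|\,\|G\|_{L^\omega(Z_1')}\big\|_{L^{-\omega}(Z_2,Z_3,\ldots)}\ge\big\|\,\|G\|_{L^{-\omega}(Z_2,Z_3,\ldots)}\big\|_{L^\omega(Z_1')}\qquad(G\ge0).
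\]
This is superadditivity of $\|\cdot\|_{-1}$ applied to $G^\omega$. Induction on the number of coordinates finishes the proof.
\end{proof}

\begin{Lem}[Amplification]\label{lem:amplify}
Let $G_1,G_2,\ldots$ be independent and identically distributed given $Z$, with $\E(G_1)_+^4\ge M^4>0$. Suppose that
\[
\E\big[\Prob(G_1\ge x\mid Z)^{-\omega}\big]\le1/\Prob(G_1\ge x)\quad\text{for all }x.
\]
Then, with probability at least $0.99$, some $i$ has $G_i\ge cM\log(i+1)$. The constant $c$ depends only on $\omega$.
\end{Lem}

\begin{proof}
We have
\[
M^4\le(M/2)^4+\sum_{h\ge0}(2^hM)^4\,\Prob(G_1\ge2^{h-1}M).
\]
So some integer $h\ge0$ has $\Prob(G_1\ge2^{h-1}M)\ge2^{-5h-2}$. Put $q=(2^{-5h-2}/200)^{1/\omega}$. By Markov's inequality, $\Prob(G_1\ge2^{h-1}M\mid Z)\ge q$ with probability at least $0.995$.

On this event, the first index $i$ with $G_i\ge2^{h-1}M$ is at most $200/q$ with conditional probability at least $0.995$. For that index, $\log(i+1)\le C(h+1)\le C2^h\le2CG_i/M$.
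\end{proof}

\end{document}
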